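# The number of facets of the diversity index polytope of a random tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic diversity index shares the edge lengths of a rooted binary tree among its $n$ leaves. The score vectors of all such indices form the diversity index polytope. Frohn and Manson stated that this polytope has polynomially many facets. We show that the statement fails for almost every tree in Aldous's $\beta$-splitting model, and we determine the true growth. With high probability, generic edge lengths give $\exp(n^{\kappa+o(1)})$ facets, and no positive edge lengths give a larger exponent. Here $\kappa=1$ for $-2<\beta\le-1$ and $\kappa=(2\beta+5)/(3\beta+6)$ for $\beta>-1$, so $\kappa=5/6$ for Yule trees. The minimum over all positive edge lengths is $n^{\Theta(\log n)}$ with high probability. For unit edge lengths we give a complete linear description on every binary tree.

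**Key words.** Polyhedral combinatorics; facets; diversity indices; random trees

**MSC codes.** 52B05, 90C57, 60C05, 92B10

## 1. Introduction

Conservation programmes rank species by their share of the evolutionary history in a phylogenetic tree. Several rules for computing such shares are in use [15]. Manson and Steel [11] proposed to study all admissible rules at once, as a convex set of score vectors. Frohn and Manson [7] then brought polyhedral combinatorics to this set. They concluded that it has a minimal linear description of polynomial size, and they applied that description to index selection, including on trees generated by a Yule process [8].

In this article we ask how small such a description can be for the trees that standard models of evolution produce. It is almost never of polynomial size, whatever the positive edge lengths. For generic lengths its size is governed by an exponent that depends on the balance of the tree, and we compute this exponent exactly.

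We first recall the setting. Let $T$ be a rooted binary tree with root $\rho$ and leafset $X$, where $|X|=n$. For a vertex $v$, let $T[v]$ be the subtree formed by $v$ and its descendants, and let $X[v]$ be its leafset. For $v\ne\rho$, the edge entering $v$ has length $\ell_v$. All lengths are positive. A *diversity index* gives each $x\in X$ the score $s_x=\sum_{v\neq\rho}\gamma(x,v)\ell_v$, where the coefficients $\gamma(x,v)\ge0$ satisfy three conditions.

- *Convexity:* $\sum_{x}\gamma(x,v)=1$.
- *Descent:* $\gamma(x,v)=0$ for $x\notin X[v]$.
- *Neutrality:* $\gamma(x,v)=\gamma(\phi(x),v')$ for every isomorphism $\phi:T[v]\to T[v']$ and every $x\in X[v]$. The case $v=v'$ is included.

This is the definition of [7], with neutrality written as in [8].

**Definition 1.1.** The *diversity index polytope* $\mathcal P(T,\ell)\subseteq\mathbb R^X$ is the set of score vectors of all diversity indices. We write $f(T,\ell)$ for its number of facets.

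The analysis in [7] is restricted to *consistent* indices, for which all edges above a vertex are divided between its two children in the same ratio. It relies on the assertion that this restriction loses no score vector [7, Proposition 2.7.1], quoted there from [11]. The assertion can fail when a subtree shape occurs twice.

**Example 1.2.** Give unit lengths to the tree $((((x_1,x_2),x_3),(((x_4,x_5),x_6),x_7)),x_8)$. Use the coordinates
$$(y_1,z_1,y_2,z_2,u)=(s_1+s_2-3,\;s_3-1,\;s_4+s_5-3,\;s_6-1,\;s_7-1).$$
With unit vectors $e_1,\dots,e_5$, the polytope is
$$\operatorname{conv}\{e_1+e_3,\,e_2+e_4\}+\operatorname{conv}\{e_3,e_4,e_5\}+\operatorname{conv}\{e_1,\dots,e_5\}.$$
It has dimension four, although the tree has three degrees of freedom in the sense of [7]. A consistent index uses the same ratio in both subtrees with three leaves, so it satisfies $y_1z_2=y_2z_1$. The point $(1,1,1,0,1)$ of the polytope does not.

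We therefore work with Definition 1.1 itself and make no consistency assumption.

Our random trees come from the *$\beta$-splitting model* of Aldous [1], for a fixed real $\beta>-2$. A row of $m\ge2$ leaves is split into its first $j$ and last $m-j$ leaves with probability
$$q_m(j)\ \propto\ \frac{\Gamma(\beta+j+1)\,\Gamma(\beta+m-j+1)}{j!\,(m-j)!},\qquad 1\le j<m .$$
The two parts are then split independently in the same way. The case $\beta=0$ is the Yule model, and $\beta=-3/2$ is the uniform model. Published phylogenies are fitted well by $\beta\approx-1$ [4]. Put
$$a=\max\{\beta+1,0\},\qquad \kappa=\frac23+\frac1{3(1+a)} .$$

We call $\ell$ *generic* if the lengths of the non-pendant edges are algebraically independent over $\mathbb Q$. This holds almost surely when these lengths have a joint density given $T$, as in a Yule process. We call $\ell$ *shape-determined* if $\ell_v=\ell_{v'}$ whenever $T[v]\cong T[v']$. Unit lengths are an example. Our main result, Theorem 3.6, states that the following bounds hold with high probability (w.h.p.), that is, with probability tending to one as $n\to\infty$.

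| edge lengths | lower bound on $f(T,\ell)$ | upper bound on $f(T,\ell)$ |
|---|---|---|
| arbitrary positive | $n^{\Omega(\log n)}$ | $\exp(n^{\kappa+o(1)})$ |
| shape-determined | $n^{\Omega(\log n)}$ | $n^{O(\log n)}$ |
| generic | $\exp(n^{\kappa-o(1)})$ | $\exp(n^{\kappa+o(1)})$ |

The exponent $\kappa$ equals $1$ up to $\beta=-1$. It then decreases, through $5/6$ for Yule trees, towards $2/3$.

The intuition for its two terms is as follows. Neutrality couples the copies of a repeated shape, and one facet can tie together many repeated shapes that contain one another. About $n^{2/3}$ shapes of probability $n^{-2/3}$ can be tied together because, by the birthday effect, enough pairs of them occur twice as siblings. Above each of them we grow a branching family of larger shapes. A shape can tie together only about $\log n$ larger ones, and each such step costs a factor of about $(\log n)^{1+a}$ in probability. The remaining factor $n^{1/3}$ therefore pays for $n^{1/(3(1+a))}$ shapes.

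Without repeated unbalanced shapes, $\mathcal P(T,\ell)$ is affinely equivalent to a Minkowski sum of coordinate simplices, a well-understood class [12]. Distinct and repeated subtree shapes of random trees have been studied extensively [5, 6, 13, 14], and the first-moment and conditioning arguments behind Lemma 2.5 are standard in that literature. We know of no earlier asymptotic result on $\mathcal P(T,\ell)$ for random trees.

Section 2 collects notation and auxiliary results, most of which are proved in the appendices. Section 3 describes, constructs and counts facets. Section 4 discusses consequences and open questions.

## 2. Notation and background

A *shape* is an isomorphism class of unordered rooted binary trees. We write $|\sigma|$ for the number of leaves of $\sigma$, and $\tau\vee\eta$ for the shape whose root has subtrees $\tau$ and $\eta$. We write $\tau\preceq\sigma$ if the subtree at some vertex of $\sigma$ has shape $\tau$. A *copy* of $\sigma$ is a vertex $v\ne\rho$ such that $T[v]$ has shape $\sigma$. The number of copies is $\nu(\sigma)$, and $\sigma$ is *repeated* if $\nu(\sigma)\ge2$.

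Let $\operatorname{Orb}(\sigma)$ be the set of orbits of the leaves of $\sigma$ under its automorphisms. If $\tau\ne\eta$, then $\operatorname{Orb}(\tau\vee\eta)$ is the disjoint union of $\operatorname{Orb}(\tau)$ and $\operatorname{Orb}(\eta)$. For a copy $v$ of $\sigma$, each $\omega\in\operatorname{Orb}(\sigma)$ determines a set $\omega[v]\subseteq X[v]$. Let $\chi(Z)$ be the incidence vector of $Z\subseteq X$. For $w\in\mathbb R^X$ define
$$z_{\sigma,\omega}=\sum_{v\text{ copy of }\sigma}\frac{\ell_v}{|\omega|}\,\chi(\omega[v]),\qquad \Delta_\sigma=\operatorname{conv}\{z_{\sigma,\omega}:\omega\in\operatorname{Orb}(\sigma)\},\qquad (A_\sigma w)(\omega)=\langle w,z_{\sigma,\omega}\rangle .$$

**Proposition 2.1.** *We have $\mathcal P(T,\ell)=\sum_{\sigma:\,\nu(\sigma)\ge1}\Delta_\sigma$.*

*Proof.* A diversity index is a free choice, for each occurring shape, of a probability distribution on its leaves that is constant on orbits. These distributions are the convex combinations of the uniform distributions on single orbits. ∎

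The face of a polytope *defined by* $w$ is the set of minimizers of $\langle w,\cdot\rangle$. For a Minkowski sum, it is the sum of the faces that $w$ defines in the summands, and it determines these faces [9]. The *tie set* of $w$ at $\sigma$ is the set of orbits on which $A_\sigma w$ is minimal. We write $f(P)$ for the number of facets of a polytope $P$.

**Lemma 2.2.** *Let $P$ and $Q$ be polytopes.*

1. *$f(P)\le f(P+Q)$.*
2. *If $Q$ is a sum of polytopes with at most $D$ vertices in total, then $f(P+Q)\le2^D(f(P)+1)^{D+1}$.*

Next we account for the symmetries of $T$. A *weighting* is a vector in $\mathbb R^X$ that is constant on the leaf orbits of $T$. A vertex is *symmetric* if its two children have the same shape. If $v$ has no symmetric proper ancestor, then every automorphism of $T$ fixes $v$, so the sets $\omega[v]$ are leaf orbits of $T$. This applies whenever the shape of $v$ is not repeated.

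A shape is *plain* if none of its copies has a symmetric proper ancestor, and none lies in $T[v]$ for a child $v$ of $\rho$ whose shape is repeated. Let $\tau\preceq\sigma$. If $\sigma$ is repeated, so is $\tau$. If $\tau$ is plain, so is $\sigma$.

Finally, let $p(\sigma)$ be the probability that the $\beta$-splitting tree with $|\sigma|$ leaves has shape $\sigma$. With $m=|\tau|+|\eta|$,
$$p(\tau\vee\eta)=\begin{cases}2q_m(|\eta|)\,p(\tau)p(\eta)&\text{if }\tau\ne\eta,\\ q_m(|\eta|)\,p(\tau)p(\eta)&\text{if }\tau=\eta.\end{cases}\tag{2.1}$$
Logarithms are natural, and constants may depend on $\beta$ and on other fixed parameters. Put $\zeta_m=m^{-a}$ if $\beta\neq-1$, and $\zeta_m=1/\log m$ if $\beta=-1$.

**Lemma 2.3.** *There is a constant $C$ with the following properties.*

1. *For $1\le j<m$ we have $C^{-1}j^{-|\beta|}\zeta_m\le q_m(j)\le Cj^{|\beta|}\zeta_m$ and $q_m(j)\ge m^{-C}$.*
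2. *All shapes satisfy $p(\tau\vee\eta)\le p(\tau)p(\eta)$ and $|\sigma|^{-C|\sigma|}\le p(\sigma)\le Ce^{-|\sigma|/C}$.*
3. *For $0<x\le1/2$, at most $Cx^{-1}\log(1/x)$ shapes have $p(\sigma)\ge x$, and $\sum_{\sigma:\,p(\sigma)\le x}p(\sigma)^2\le Cx\log(1/x)$.*

**Lemma 2.4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $h$. There are at least $e^{(1-\varepsilon)h}$ shapes with a common number $k\le h/c$ of leaves, each having $p(\sigma)\ge e^{-h}$ and at least $ch$ orbits.*

**Lemma 2.5.** *Let $T$ be the $\beta$-splitting tree with $n$ leaves. There is an integer $K=\Theta(\log n)$ such that statements 1–4 hold w.h.p.*

1. *Every repeated shape has at most $K$ leaves.*
2. *Every shape with $p(\sigma)<1/n$ has at most $K$ copies.*
3. *At most $n^{2/3}\log^2n$ repeated shapes violate $n^{-4/3}<p(\sigma)<n^{-2/3}$.*
4. *At most $n^{1/2}\log^3n$ shapes are not plain.*
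5. *For any given sequence $k=O(\log n)$, w.h.p. at least $n^{1-o(1)}$ vertices $v$ have $|X[v]|=k$. Given their number, their shapes are independent with law $p$.*

## 3. On the facets of the diversity index polytope

### 3.1. A description of facets by repeated shapes

We start with shape-determined lengths, for which an explicit system is available. Put
$$\operatorname{LB}(w)=\min_{s\in\mathcal P(T,\ell)}\langle w,s\rangle=\sum_{\tau:\,\nu(\tau)\geq1}\min A_\tau w .$$
A *transversal* is a set $Z=\bigcup_{\omega\in\operatorname{Orb}(\sigma)}\omega[g(\omega)]$, where $\sigma$ is a shape and $g$ maps each of its orbits to a copy of $\sigma$.

**Proposition 3.1.** *Let $T$ be any rooted binary tree and let $\ell$ be shape-determined. Then $\mathcal P(T,\ell)$ is the set of weightings $s$ with*
$$\sum_{x\in X}s_x=\sum_{v\ne\rho}\ell_v,\qquad \sum_{x\in Z}s_x\ge\operatorname{LB}(\chi(Z))\quad\text{for all transversals }Z.$$
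*In particular, $f(T,\ell)\le\sum_\sigma\nu(\sigma)^{|\operatorname{Orb}(\sigma)|}$.*

*Proof.* Automorphisms of $T$ preserve $\ell$, so every $z_{\tau,\omega}$ is a weighting. Hence the system is valid, and $A_\tau w=A_\tau\bar w$, where $\bar w$ is the average of $w$ over the automorphisms of $T$.

Let $s$ satisfy the system. We must show that $\langle w,s\rangle\ge\operatorname{LB}(w)$ for all $w$. After averaging and adding a constant, $w$ is a non-negative weighting. We use induction on the size of its support. The case $w=0$ is trivial.

If $w\ne0$, then $A_\sigma w>0$ for the shape with one leaf. Choose $\sigma$ with $|\sigma|$ maximum such that all entries of $A_\sigma w$ are positive. For each orbit $\omega$, choose a copy $g(\omega)$ such that $w$ is positive on $\omega[g(\omega)]$. Let $z$ be the incidence vector of the resulting transversal. Let $c>0$ be maximum such that $w'=w-c\bar z\ge0$. Then $w'$ has smaller support than $w$. We claim that, for all $\tau$,
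$$\min A_\tau w=\min A_\tau w'+c\min A_\tau z. \tag{3.1}$$

If the left side is zero, this follows from non-negativity. Otherwise $|\tau|\le|\sigma|$, so every subtree of shape $\tau$ that meets the transversal lies within a subtree of shape $\sigma$. Suppose that $\sigma$ has $t$ subtrees of shape $\tau$, and let $\omega'\in\operatorname{Orb}(\tau)$. The leaves in position $\omega'$ in these subtrees form a union of orbits of $\sigma$, of total size $t|\omega'|$. The transversal contains each orbit of $\sigma$ exactly once. Hence $(A_\tau z)(\omega')$ is $t$ times the length belonging to $\tau$. Thus $A_\tau z$ is constant, which gives (3.1).

Summing (3.1) over $\tau$ gives $\operatorname{LB}(w)=\operatorname{LB}(w')+c\operatorname{LB}(z)\le\langle w',s\rangle+c\langle z,s\rangle=\langle w,s\rangle$. ∎

For general lengths, a facet can involve many shapes. Let $\mathcal S$ be a set of plain repeated shapes, and put
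$$P_{\mathcal S}=\sum_{\sigma:\,\nu(\sigma)=1}\Delta_\sigma+\sum_{\sigma\in\mathcal S}\Delta_\sigma .$$
All points of $P_{\mathcal S}$ are weightings. A *block* is an inclusion-maximal set of the form $X[v]$, where $v$ is a copy of a member of $\mathcal S$. Blocks are pairwise disjoint. A weighting is *reduced* if it is non-negative, vanishes outside the blocks, and has a zero in every block.

For a non-negative weighting $w$, let $V(w,\mathcal S)$ be the vector space of all weightings $w'$ such that

- $\operatorname{supp}w'\subseteq\operatorname{supp}w$, and
- for each $\sigma\in\mathcal S$, the vector $A_\sigma w'$ is constant on the tie set of $w$ at $\sigma$.

The second requirement consists of fewer than $|\sigma|$ linear equations for each $\sigma$, which we call its *tie equations*. Clearly $w\in V(w,\mathcal S)$. An *$\mathcal S$-certificate* is a reduced weighting with $\dim V(w,\mathcal S)=1$. Let $c(\mathcal S)$ be the number of certificates up to scaling.

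**Proposition 3.2.** *We have $c(\mathcal S)\le f(P_{\mathcal S})\le c(\mathcal S)+2n$. In particular, $f(T,\ell)\ge c(\mathcal S)$.*

*Proof.* Let $R$ be the set of children of $\rho$ whose shape is not repeated. Every copy that contributes to $P_{\mathcal S}$ lies in $T[v]$ for some $v\in R$. Hence a weighting is constant as a functional on $P_{\mathcal S}$ exactly when its entries are constant on each $X[v]$, $v\in R$. Let $\mathcal L$ be the space of these weightings.

Let $w$ be reduced, and let $F$ be the face it defines. If the shape of $u$ is not repeated, then $X[u]$ contains every block that it meets, so the minimum of $w$ on $X[u]$ is zero. Thus a weighting is constant as a functional on $F$ exactly when it satisfies the tie equations and its entries are constant on the zeros of $w$ in each $X[v]$, $v\in R$. These weightings form the space $\mathcal L\oplus V(w,\mathcal S)$. So $F$ has codimension $\dim V(w,\mathcal S)$, and it is a facet exactly when $w$ is a certificate. The summands of $F$ determine the support and the tie sets of $w$. Certificates that define the same facet are therefore proportional. This proves the first inequality.

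Conversely, let a weighting $w$ define a facet $F$. Put $\mu(v)=\min_{x\in X[v]}w_x$, and let $v^-$ be the parent of $v$. Then
$$w=\mu(\rho)\chi(X)+\sum_v\bigl(\mu(v)-\mu(v^-)\bigr)\chi(X[v])+\tilde w. \tag{3.2}$$
Here the sum runs over all $v\ne\rho$ such that $X[v]$ is not a proper subset of a block. The reduced weighting $\tilde w$ is obtained on each block by subtracting from $w$ its minimum on that block.

We check on each summand of $P_{\mathcal S}$ that minimizers of $w$ minimize every term of (3.2).

- For $\sigma\in\mathcal S$, all terms except $\tilde w$ are constant on $\Delta_\sigma$.
- Let $u$ be the only copy of $\sigma$. The minimizing vertices of $\Delta_\sigma$ correspond to the orbits in $X[u]$ on which $w=\mu(u)$. On these orbits $\tilde w$ vanishes. So does $\chi(X[v])$, for each proper descendant $v$ of $u$ with $\mu(v)>\mu(v^-)$. All other terms are constant on $X[u]$.

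Some term is non-constant on $P_{\mathcal S}$, and this term defines $F$. So $F$ is defined by a certificate or by one of fewer than $2n$ vectors $\chi(X[v])$. The last assertion follows from Lemma 2.2.1. ∎

**Example 3.3.** Let $\sigma$ be plain and repeated, and let $g$ be a non-constant map from its orbits to its copies. Let $w^g$ equal $1/\ell_{g(\omega)}$ on each set $\omega[g(\omega)]$, and zero elsewhere. Then $A_\sigma w^g$ is the all-ones vector $\mathbf 1$. Each of its entries depends on just one orbit in the support, so $w^g$ is a $\{\sigma\}$-certificate. Hence, for all positive lengths,
$$f(T,\ell)\ge\nu(\sigma)^{|\operatorname{Orb}(\sigma)|}-\nu(\sigma).\tag{3.3}$$

### 3.2. A construction of certificates for generic edge lengths

We now join many certificates from Example 3.3 into one. To keep the coefficients positive we use the colourful Carathéodory theorem of Bárány [2]: if each of $d+1$ subsets of $\mathbb R^d$ has $0$ in its convex hull, then one can pick a point from each subset so that $0$ is in the convex hull of the chosen points.

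Given shapes $\eta_0,\dots,\eta_b$ and a word $x=x_1\cdots x_t$ over $\{0,\dots,b\}$, write
$$\tau x=(\cdots(\tau\vee\eta_{x_1})\vee\cdots)\vee\eta_{x_t}.$$

**Proposition 3.4.** *Let $b,r\ge3$, $L\ge1$ and $j<k$. Let $\eta_0,\dots,\eta_b$ be distinct shapes with $j$ leaves. Let $\tau_1,\dots,\tau_r$ be distinct plain shapes with $k$ leaves and at least $b$ orbits. Suppose that*

1. *$\tau_i\vee\tau_{i+1}$ is repeated for all $i<r$, and*
2. *$\nu(\tau_ix)>k+Lj$ for all $i$ and all words $x$ of length $L$.*

*Then $\log_2f(T,\ell)\ge(r-2)b^{L-1}$ for every generic $\ell$.*

*Proof.* **Step 1: the shapes.** Let $\mathcal S$ consist of

- the *links* $\tau_i\vee\tau_{i+1}$, for $1\le i<r$;
- the *hubs* $\tau_i$, for $1<i<r$;
- the *towers* $\tau_ix$, for $1<i<r$ and non-empty words $x$ of length at most $L$ that begin with $1$ and avoid $0$.

A tower is a *top* if its word has length $L$. All members of $\mathcal S$ are plain and repeated.

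The shape $\tau_ix$ determines $i$ and $x$. Its subtrees with at least $k$ leaves have the shapes $\tau_ix'$, for prefixes $x'$ of $x$. Hence links and tops are maximal in $\mathcal S$, and their copies give blocks. For any other $\sigma\in\mathcal S$, the shape $\sigma\vee\eta_0$ occurs in $T$ but is contained in no member of $\mathcal S$. So $\sigma$ also has a copy that gives a block. Fix one and call it the *spare copy* of $\sigma$.

For each top $\sigma$, choose a set $R_\sigma$ of $|\operatorname{Orb}(\sigma)|$ copies. There are $(r-2)b^{L-1}$ tops, and at least two choices for each. We will construct an $\mathcal S$-certificate that, among the copies of each top $\sigma$, is non-zero below exactly those in $R_\sigma$. Different choices then give different supports, and Proposition 3.2 completes the proof.

We use the following operation. Suppose that $w\ge0$ vanishes below the spare copy $v$ of $\sigma$, and that $A_\sigma w$ equals a constant $c$ on a non-empty set $B$ of orbits. To *fill $w$ at $(\sigma,B)$*, assign the value $(c-(A_\sigma w)(\omega))/\ell_v$ to $\omega[v]$ whenever this value is positive. Afterwards the tie set at $\sigma$ contains $B$ and all filled orbits. So the tie equations of $\sigma$ determine the new entries from the old ones. The block $X[v]$ keeps its zeros on $B$. For $\sigma'\in\mathcal S$, the vector $A_{\sigma'}w$ changes only if $\sigma'\preceq\sigma$.

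**Step 2: the towers.** For a tower $\sigma$, put $\mathcal S_\sigma=\{\sigma'\in\mathcal S:\sigma'\succeq\sigma\}$. Its blocks are blocks of $\mathcal S$, and incomparable towers have disjoint families of blocks. We claim that there is an $\mathcal S_\sigma$-certificate $w$ with three properties.

- (a) Among the copies of each top $\sigma'\succeq\sigma$, it is non-zero below exactly those in $R_{\sigma'}$.
- (b) Its entries lie in the field generated over $\mathbb Q$ by the lengths $\ell_v$ of the copies of members of $\mathcal S_\sigma$.
- (c) For each $\omega\in\operatorname{Orb}(\sigma)$, some copy $v$ of $\sigma$ satisfies $\operatorname{supp}w\cap X[v]=\omega[v]$.

For a top, take $w^g$ for a bijection $g:\operatorname{Orb}(\sigma)\to R_\sigma$. For any other tower $\sigma$, assume inductively that $w_1,\dots,w_b$ are such certificates for $\sigma\vee\eta_1,\dots,\sigma\vee\eta_b$. We first show that
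$$\text{the entries of }A_\sigma w_1,\dots,A_\sigma w_b\text{ are positive and algebraically independent over }\mathbb Q.\tag{3.4}$$
Each entry is a linear form in the lengths $\ell_v$ of the copies of $\sigma$, with non-negative coefficients. By (b) and genericity, these lengths are algebraically independent over the field generated by all the coefficients. By (c), each form contains a variable that occurs in no other form. The forms are therefore linearly independent, and (3.4) follows.

Fix a set $B$ of $b$ orbits of $\sigma$. A permutation $\pi$ of $B$ acts linearly on weightings: for every copy $v$ of $\sigma$ and every $\omega\in B$, it moves the value on $\omega[v]$ to $\pi(\omega)[v]$. For each $\sigma'\in\mathcal S_\sigma$ we have $\operatorname{Orb}(\sigma)\subseteq\operatorname{Orb}(\sigma')$, and this action only permutes the entries of $A_{\sigma'}w$. Hence $\pi w_i$ is again a certificate for $\mathcal S_{\sigma\vee\eta_i}$ with properties (a)–(c).

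For each $i$, the average of the vectors $(A_\sigma\pi w_i)|_B$ over all $\pi$ is a multiple of $\mathbf 1$. Apply Bárány's theorem in the $(b-1)$-dimensional space $\mathbb R^B/\mathbb R\mathbf 1$. We obtain permutations $\pi_1,\dots,\pi_b$ and a non-zero vector $t\ge0$ such that $Mt$ is a multiple of $\mathbf 1$, where $M$ is the square matrix with columns $(A_\sigma\pi_iw_i)|_B$. As $M$ is positive, we may scale so that $Mt=\mathbf 1$.

The entries of $M$ are algebraically independent by (3.4). Thus $M$ is invertible, and Cramer's rule shows that no $t_i$ is zero. Let $w$ arise from $\sum_it_i\pi_iw_i$ by filling at $(\sigma,B)$. It is reduced and satisfies (a)–(c).

Let $w'\in V(w,\mathcal S_\sigma)$. By induction, $w'=t_i'\pi_iw_i$ on the support of $\pi_iw_i$, for some real $t_i'$. The tie equations on $B$ make $Mt'$ a multiple of $\mathbf 1$, so $t'$ is a multiple of $t$. The filled entries are then determined as well. Thus $w'$ is a multiple of $w$, and the claim is proved.

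**Step 3: the links.** For each hub $\tau_i$, let $w_i$ now denote the certificate from Step 2 for the tower $\tau_i\vee\eta_1$. The argument for (3.4) shows that $G_i=A_{\tau_i}w_i$ has pairwise distinct entries. Choose three orbits $\omega_i^-,\omega_i^0,\omega_i^+$ of $\tau_i$ with $G_i(\omega_i^0)>G_i(\omega_i^\pm)$. Choose orbits $\omega_1^+$ of $\tau_1$ and $\omega_r^-$ of $\tau_r$ arbitrarily.

Take two copies $v,v'$ of the link $\tau_i\vee\tau_{i+1}$, and a map $g$ from its orbits to $\{v,v'\}$. Let $\tau\in\{\tau_i,\tau_{i+1}\}$, and let $u,u'$ be the children of $v,v'$ with shape $\tau$. Then $(A_\tau w^g)(\omega)$ equals $\ell_u/\ell_v$ if $g(\omega)=v$, and $\ell_{u'}/\ell_{v'}$ otherwise. These two values differ by genericity. We can therefore choose $g$ so that the larger value occurs only at $\omega_i^+$ for $\tau=\tau_i$, and only at $\omega_{i+1}^-$ for $\tau=\tau_{i+1}$. This map is non-constant. Put $y_i=w^g$.

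Consider $w=\sum_{1<i<r}t_iw_i+\sum_{1\le i<r}\lambda_iy_i$. Only $y_{i-1}$, $w_i$ and $y_i$ contribute to $A_{\tau_i}w$. This vector is constant on $B_i=\{\omega_i^-,\omega_i^0,\omega_i^+\}$ exactly when
$$\alpha_i^-\lambda_{i-1}=\bigl(G_i(\omega_i^0)-G_i(\omega_i^-)\bigr)t_i,\qquad \alpha_i^+\lambda_i=\bigl(G_i(\omega_i^0)-G_i(\omega_i^+)\bigr)t_i. \tag{3.5}$$
Here $\alpha_i^->0$ and $\alpha_i^+>0$ are the gaps between the two values of $A_{\tau_i}y_{i-1}$ and of $A_{\tau_i}y_i$, respectively.

Equations (3.5) prescribe a positive ratio for each pair of neighbours in the sequence $\lambda_1,t_2,\lambda_2,\dots,t_{r-1},\lambda_{r-1}$. Their solutions are therefore the multiples of one positive vector. Take this vector and fill $w$ at every $(\tau_i,B_i)$. The result is reduced.

Any member of $V(w,\mathcal S)$ restricts to a multiple of each $w_i$ and of each $y_i$. The multipliers satisfy (3.5) and determine the filled entries. So $w$ is the required certificate. ∎

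### 3.3. A bound on the support of certificates

We next show that, for $\beta>-1$, families of towers cannot be much larger than those we will use. Let $\mathcal M$ be the set of plain repeated shapes with $n^{-4/3}<p(\sigma)<n^{-2/3}$.

**Proposition 3.5.** *Let $\beta>-1$ and $1/(1+a)<\theta<1$. If $T$ satisfies statements 1 and 2 of Lemma 2.5, then $c(\mathcal M)\le\exp(n^{\theta/3+o(1)})$, uniformly in $T$ and $\ell$.*

*Proof.* Suppose that a member $\sigma$ of $\mathcal M$ contained two incomparable members. They would occur as disjoint subtrees, and Lemma 2.3.2 would give $p(\sigma)<n^{-4/3}$. Hence $(\mathcal M,\preceq)$ is a forest rooted at its minimal elements. Every shape between two members of $\mathcal M$ is again a member. So every shape that covers $\tau$ in this forest has the form $\tau\vee\eta$.

Let $w$ be an $\mathcal M$-certificate. For $\tau\in\mathcal M$, let $Y(\tau)$ be the union of the blocks whose shape contains $\tau$. This set contains $X[v]$ for every copy $v$ of $\tau$, and incomparable shapes have disjoint sets. Call $\tau$ *active* if $w$ is non-zero on $Y(\tau)$. Put
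$$\delta(\tau)=\dim V\bigl(w|_{Y(\tau)},\{\sigma\in\mathcal M:\sigma\succeq\tau\}\bigr),$$
where restrictions are extended by zero. Active shapes have $\delta(\tau)\ge1$.

Let $\sigma_1,\sigma_2,\dots$ be the active shapes that cover $\tau$. Their spaces have disjoint supports, and their direct sum satisfies the tie equations of all $\sigma\succ\tau$ in $\mathcal M$. The shape $\tau$ adds fewer than $K$ equations. Therefore
$$\sum_i\delta(\sigma_i)\le\delta(\tau)+K. \tag{3.6}$$
Likewise, the spaces of the active minimal shapes form a direct sum inside $V(w,\mathcal M)$. So there is exactly one active minimal shape $\tau_0$, and $\delta(\tau_0)=1$.

Call a shape *heavy* if $p(\sigma)\ge1/n$, and *light* otherwise. Let $N(\tau)$ be the number of heavy active shapes $\sigma\succeq\tau$. By the choice of $\theta$, there is $\alpha$ with $1-\theta<\alpha<\min\{a\theta,1\}$. We claim that, for large $n$, every active $\tau$ satisfies
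$$N(\tau)\le(\delta(\tau)+K)^\alpha\,(np(\tau))^\theta. \tag{3.7}$$

We use induction from the maximal shapes downwards. If $\tau$ is light, then $N(\tau)=0$. Let $\tau$ be heavy, and write $\sigma_i=\tau\vee\eta_i$ with distinct shapes $\eta_i$. By (2.1) and Lemma 2.3.1,
$$r_i:=\frac{p(\sigma_i)}{p(\tau)}\le2C\,|\tau|^{-a}\,|\eta_i|^{|\beta|}\,p(\eta_i).$$
Put $\xi=\theta/(1-\alpha)>1$. By Lemma 2.3.2,
$$\sum_\eta\bigl(|\eta|^{|\beta|}p(\eta)\bigr)^\xi\le\sum_{j\ge1}j^{\xi|\beta|}\bigl(Ce^{-j/C}\bigr)^{\xi-1}<\infty .$$
The same lemma gives $K^{-C|\tau|}\le p(\tau)<n^{-2/3}$, so $|\tau|\ge K^{1-o(1)}$. Consequently $(\sum_ir_i^\xi)^{1-\alpha}\le K^{-a\theta+o(1)}$.

Now apply the induction hypothesis, the bound $\delta(\sigma_i)+K\le2K\delta(\sigma_i)$, Hölder's inequality and (3.6):
$$\begin{aligned}N(\tau)=1+\sum_iN(\sigma_i)&\le1+(2K)^\alpha(np(\tau))^\theta\sum_i\delta(\sigma_i)^\alpha r_i^\theta\\&\le1+K^{\alpha-a\theta+o(1)}\,(\delta(\tau)+K)^\alpha(np(\tau))^\theta .\end{aligned}$$
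Since $\alpha<a\theta$ and $np(\tau)\ge1$, each of the last two terms is at most half the right side of (3.7) for large $n$. This proves (3.7). In particular, the total number of heavy active shapes is $N(\tau_0)\le(K+1)n^{\theta/3}$.

Next, partition the support of $w$ into pieces. For each $\sigma$ that is minimal among the light active shapes, take the piece $\operatorname{supp}w\cap Y(\sigma)$. Each remaining leaf orbit in the support is a piece of its own. By statements 1 and 2 of Lemma 2.5, a piece has at most $K^2$ leaves.

The restrictions of $w$ to the pieces are linearly independent. They satisfy all tie equations except possibly those of the heavy active shapes. As $\dim V(w,\mathcal M)=1$, there are at most $1+KN(\tau_0)$ pieces. Hence
$$|\operatorname{supp}w|\le S:=K^2\bigl(1+K(K+1)n^{\theta/3}\bigr).$$

The shape of a block contains at most $K$ members of $\mathcal M$, so at most $KS$ shapes are active. A certificate is determined up to scaling by its support and its tie sets at the active shapes. Thus $c(\mathcal M)\le(n+1)^S\,2^{K^2S}$. ∎

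### 3.4. The number of facets for a random tree

**Theorem 3.6.** *Let $\beta>-2$ and $\varepsilon>0$ be fixed, and let $T$ be the $\beta$-splitting tree with $n$ leaves. There are constants $c_1,c_2>0$, depending only on $\beta$, such that w.h.p. all of the following hold.*

1. *$f(T,\ell)\le\exp(n^{\kappa+\varepsilon})$ for every positive $\ell$.*
2. *$f(T,\ell)\ge\exp(n^{\kappa-\varepsilon})$ for every generic $\ell$.*
3. *$f(T,\ell)\ge n^{c_1\log n}$ for every positive $\ell$.*
4. *$f(T,\ell)\le n^{c_2\log n}$ for every shape-determined $\ell$.*

*Proof.* **1.** Suppose that statements 1–4 of Lemma 2.5 hold.

If $\beta\le-1$, write $\mathcal P(T,\ell)=P_\emptyset+Q$. The summands of $Q$ have at most $2nK$ vertices in total, and $f(P_\emptyset)\le2n$ by Proposition 3.2. Lemma 2.2.2 gives $\log f(T,\ell)=O(n\log^2n)$.

If $\beta>-1$, write $\mathcal P(T,\ell)=P_{\mathcal M}+Q$. Now the summands of $Q$ have at most $n^{2/3+o(1)}$ vertices in total. Lemma 2.2.2 and Propositions 3.2 and 3.5 give $\log f(T,\ell)\le n^{2/3+\theta/3+o(1)}$. Choose $\theta$ close to $1/(1+a)$.

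**2.** Fix $\delta\in(0,1/12)$ and put $u=\lfloor n^{2/3-2\delta}/8\rfloor$. Apply Lemma 2.4 twice, with $\delta$ in place of $\varepsilon$.

- With $h=(2/3-\delta)\log n$, we obtain a set $\mathcal C$ of $8u$ shapes with a common number $k=\Theta(\log n)$ of leaves. Each has $\Omega(\log n)$ orbits and probability at least $n^{-2/3+\delta}$.
- With $h=\log\log n$, we obtain shapes $\eta_0,\dots,\eta_b$, where $b+1=\lfloor(\log n)^{1-\delta}\rfloor$. They have a common number $j=O(\log\log n)$ of leaves and probability at least $1/\log n$.

Put
$$L=\left\lfloor\frac{\log n}{3(1+a)\log\log n}\right\rfloor,$$
so that $k+Lj=O(\log n)$. Let $\tau\in\mathcal C$ and let $x$ be a word of length $L$. By (2.1) and Lemma 2.3.1,
$$p(\tau x)\ge n^{-2/3+\delta}(\log n)^{-(1+a+o(1))L}\ge n^{-1+\delta-o(1)} .$$
There are at most $n$ such shapes. By Lemma 2.5.5, Chernoff's bound and a union bound, w.h.p. each has at least $n^{\delta/2}>k+Lj$ copies.

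Form a graph on $\mathcal C$ by joining distinct $\tau,\tau'$ when $\tau\vee\tau'$ is repeated. Condition on the number of vertices with $2k$ leaves, which w.h.p. is $n^{1-o(1)}$. The numbers of copies of the shapes with $2k$ leaves are then multinomial. We have $p(\tau\vee\tau')\ge n^{-4/3+2\delta-o(1)}$. A binomial variable with at least two trials and mean $\mu$ is at least $2$ with probability $\Omega(\min\{1,\mu\}^2)$. So each edge is present with probability at least $n^{-2/3+4\delta-o(1)}$.

Mallows [10] showed that multinomial counts satisfy $\Pr(N_i\le a_i\text{ for all }i)\le\prod_i\Pr(N_i\le a_i)$. Hence the probability that some two disjoint sets of $u$ vertices have no edge between them is at most
$$4^{8u}\exp\bigl(-u^2n^{-2/3+4\delta-o(1)}\bigr)=o(1).$$

By Lemma 2.5.4, w.h.p. at least $4u$ members of $\mathcal C$ are plain. We find a long path among $4u$ of them by the depth-first search argument of [3]. At some moment of the search, equally many vertices are finished and unvisited. No edge joins these two sets, so each has fewer than $u$ vertices. The other $r>2u$ vertices are on the stack and form a path $\tau_1,\dots,\tau_r$.

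Proposition 3.4 now gives, for every generic $\ell$,
$$\log_2f(T,\ell)\ge(r-2)b^{L-1}\ge n^{\frac23-2\delta+\frac{1-\delta}{3(1+a)}-o(1)} .$$
Choose $\delta<\varepsilon/3$.

**3.** Take $\mathcal C$ as above with $\delta=1/20$. By Lemma 2.5.5 and Chernoff's bound, w.h.p. every member has at least $n^{1/3}$ copies. By Lemma 2.5.4, w.h.p. some member is plain. It has $\Omega(\log n)$ orbits, so (3.3) gives the claim.

**4.** Fewer than $2n$ shapes occur in $T$. Proposition 3.1 and Lemma 2.5.1 give $f(T,\ell)\le2n\cdot n^K$. ∎

## 4. Conclusions and future research

Every linear description of $\mathcal P(T,\ell)$ in the score variables needs one inequality per facet. By Theorem 3.6, a description of polynomial size cannot be recovered by excluding rare tree shapes or by choosing favourable positive edge lengths. For a Yule process with its own branch lengths, the minimal description has $\exp(n^{5/6+o(1)})$ inequalities w.h.p.

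Linear optimization over $\mathcal P(T,\ell)$, which motivated [7], remains possible in polynomial time. The convexity, descent and neutrality conditions already form a linear program in $O(n^2)$ variables $\gamma(x,v)$. Applications such as those in [8] can use these variables instead of the scores alone.

Our estimates are asymptotic, and their error terms decay slowly. They do not predict the number of facets for a particular phylogeny. It would be useful to sharpen the factor $n^{o(1)}$, especially at $\beta=-1$. A second question concerns edge lengths between the two extremes of Theorem 3.6: how many facets arise when the lengths are drawn independently from a fixed finite set?

## Appendix A. Proof of Lemma 2.2

**1.** Let $w$ define a facet $F$ of $P$, and let $G$ be the face that $w$ defines in $P+Q$. Up to a functional that is constant on $P+Q$, the vector $w$ is a non-negative combination of normals of facets containing $G$. Each of these normals defines a face of $P$ containing $F$, and they are not all constant on $P$. So some facet of $P+Q$ has $F$ as its summand in $P$. Different facets $F$ give different facets of $P+Q$.

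**2.** A facet of $P+Q$ has the form $F+G$, for faces $F$ of $P$ and $G$ of $Q$. There are at most $2^D$ choices for $G$. Since $\dim G\le D$, the face $F$ has codimension at most $D+1$ in $P$. It is therefore an intersection of at most $D+1$ facets of $P$. ∎

## Appendix B. Proof of Lemma 2.3

We write $\asymp$ for equality up to constant factors.

**1.** We have $\Gamma(\beta+j+1)/j!\asymp j^\beta$ for $j\ge1$. Put $u_j=j(m-j)/m\in[1/2,j]$. Then $q_m(j)\asymp u_j^\beta/\sum_iu_i^\beta$, and $\sum_iu_i^\beta\asymp\sum_{i\le m/2}i^\beta\asymp1/\zeta_m$. The stated bounds follow. So does $q_m(j+1)\asymp q_m(j)$, for $j+1<m$.

**2.** The factor multiplying $p(\tau)p(\eta)$ in (2.1) equals $1$ for $m\le3$. We show that it is at most a constant $\lambda<1$ for $m\ge4$. Let $j=|\eta|\le m/2$.

If $j<m/2$, some $j'\in\{j-1,j+1\}$ lies in $\{1,\dots,m-1\}\setminus\{j,m-j\}$. Then $2q_m(j)+q_m(j')\le1$ and $q_m(j')\asymp q_m(j)$, which suffices. If $j=m/2$, then
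$$\frac{q_m(j\pm1)}{q_m(j)}=\frac{j(\beta+j+1)}{(j+1)(\beta+j)}\ge\frac23 ,$$
so $2q_m(j)\le6/7$.

A shape $\sigma$ has at least $|\sigma|/3-1$ vertices with four or more leaves below them. Hence $p(\sigma)\le\lambda^{|\sigma|/3-1}$. The lower bound follows from $q_m(j)\ge m^{-C}$.

**3.** For each $k$, the probabilities of the shapes with $k$ leaves sum to one. So at most $1/x$ of them have $p(\sigma)\ge x$, and by part 2 none does unless $k=O(\log(1/x))$. Those with $p(\sigma)\le x$ contribute at most $\min\{x,Ce^{-k/C}\}$ to the sum of squares. Now sum over $k$. ∎

## Appendix C. Proof of Lemma 2.4

Put $j=\lceil\sqrt h\rceil$. List the at most $4^j$ shapes with $j$ leaves by decreasing probability. Since $\sum_{i\le4^j}1/i<2j$, there is an $i$ such that the first $i$ shapes all have probability at least $1/(2ji)$. By Lemma 2.3.2, $\log i=\Theta(j)$.

Put $r=\lceil(1-\varepsilon/2)h/\log i\rceil=\Theta(\sqrt h)$. Consider all shapes $(\cdots(\eta_1\vee\eta_2)\vee\cdots)\vee\eta_r$ whose $r$ parts are among these $i$ shapes. Such a shape determines its sequence of parts up to exchanging the first two. So there are at least $i^r/2\ge e^{(1-\varepsilon/2)h}/2$ of them. Each has $k=rj=O(h)$ leaves and probability at least
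$$(2ji)^{-r}k^{-Cr}=\exp\bigl(-(1-\varepsilon/2)h-O(\sqrt h\log h)\bigr)\ge e^{-h}.$$

It remains to discard the shapes with few orbits. Encode a leaf by the letter $\mathsf L$. Encode $\tau\vee\tau$ by $\mathsf S$ followed by the word of $\tau$. For $\tau\ne\eta$, encode $\tau\vee\eta$ by $\mathsf A$ followed by both words. The word determines the shape, ends in $\mathsf L$, and has length less than $2k$. A shape with $t$ orbits has exactly $2t-1$ letters other than $\mathsf S$.

Hence at most $\sum_{d\le2ch}2^d\binom{2k}{d}$ shapes with $k$ leaves have fewer than $ch$ orbits. For small $c$, this is at most $e^{h/4}$. At least $e^{(1-\varepsilon)h}$ shapes remain. ∎

## Appendix D. Proof of Lemma 2.5

The leafset of every subtree is an interval in the row of leaves. Given that some disjoint intervals are leafsets of subtrees, the shapes of these subtrees are independent with law $p$. Summing over intervals gives
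$$\mathbb E\binom{\nu(\sigma)}{t}\le\frac{(np(\sigma))^t}{t!}.\tag{D.1}$$
For $t=1$, the bound also holds if the root is counted as a copy.

**1.** By (D.1) and Lemma 2.3.2, the expected number of repeated shapes with more than $K$ leaves is at most $n^2\sum_{k>K}Ce^{-k/C}$. This is $o(1)$ when $K$ is a large enough multiple of $\log n$.

**2.** Take $t=\lceil\log n\rceil\le K$ in (D.1), and sum over the shapes with $p(\sigma)<1/n$ and $|\sigma|\le n$. The sum is at most $\sum_{|\sigma|\le n}np(\sigma)/t!=n^2/t!=o(1)$.

**3.** By Lemma 2.3.3, only $O(n^{2/3}\log n)$ shapes have $p(\sigma)\ge n^{-2/3}$. By the same lemma and (D.1), the expected number of repeated shapes with $p(\sigma)\le n^{-4/3}$ is $O(n^{2/3}\log n)$. Apply Markov's inequality.

**4.** Only $O(n^{1/2}\log n)$ shapes have $p(\sigma)\ge n^{-1/2}$. Any other shape that is not plain is contained in a repeated shape $\tau$ of one of two kinds. Either $\tau$ is the shape of a child of $\rho$, or $p(\tau)<n^{-1/2}$ and some vertex has shape $\tau\vee\tau$.

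There are at most two shapes of the first kind. The expected number of the second kind is at most $n\sum_{p(\tau)<n^{-1/2}}p(\tau)^2=O(n^{1/2}\log n)$. By statement 1, each such $\tau$ contains fewer than $2K$ shapes. Apply Markov's inequality again.

**5.** Reveal the splits of the vertices with more than $k$ leaves one at a time, from the root downwards. Call a split *small* if one of its parts has at most $k$ leaves. Every leaf lies in such a part, so there are at least $n/(2k)$ small splits.

Condition on the past and on the event that the current split, of $m>k$ leaves, is small. By Lemma 2.3.1, it has a part with exactly $k$ leaves with probability at least
$$\frac{q_m(k)}{2\sum_{j\le k}q_m(j)}\ge(\log n)^{-O(1)} .$$
The number of vertices with $k$ leaves therefore dominates a binomial variable with mean $n/(\log n)^{O(1)}$, and Chernoff's bound applies. The subtrees at these vertices have not been revealed, so their shapes are independent with law $p$. ∎
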